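# LAPLACIAN WAVES, DUPIN HYPERSURFACES AND UNIVERSAL NEURON MODELS ON HYPERBOLIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Any continuous function $\varphi$ on the hyperbolic space $\mathbf H^n$ defines a neuron model: move $\varphi$ by an isometry and apply an activation. We prove that shallow networks of such neurons are universal unless $\varphi$ is recurrent, that is, takes all its values on every ball of some fixed radius. Every smooth non-recurrent model satisfies a stability estimate. This estimate gives $N$ fixed ReLU$^k$ neurons the best possible linear $L^2$ rate $N^{-\sigma/n}$ on balls, for Sobolev orders $\sigma\le(n+2k+1)/2$. Among nonconstant real-analytic models, in every dimension, the estimate fails exactly for certain periodic waves whose fronts are Dupin hypersurfaces. In dimensions two and three, these waves are exactly the nonconstant analytic models that are not universal. In the plane, they are the periodic functions of a horocyclic coordinate.

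## 1 INTRODUCTION

Hyperbolic spaces are widely used to represent hierarchical data (Nickel & Kiela, 2017). They carry no nonconstant affine function, so a network with hyperbolic input needs a substitute for the inner product.

Ganea et al. (2018) use the functions $f^1_{a,p}$, which are multiples of the signed distance to a geodesic hyperplane. Wang (2021) uses the horocyclic coordinate on the Poincaré ball,
$$\langle x,\omega\rangle_H=\tfrac12\log\frac{1-|x|^2}{|x-\omega|^2},\qquad \omega\in S^{n-1}.$$
Wang proves universal approximation for this function, for its exponential (the Poisson neuron) and, by a limiting argument, for $f^1_{a,p}$. That paper offers a heuristic explanation based on the Laplacian, and it asks for quantitative results and a more natural treatment of $f^1_{a,p}$. We study the underlying question: *which functions can replace the inner product?*

Let $n\ge2$ and let $G$ be the group of orientation-preserving isometries of $\mathbf H^n$. A *neuron model* is a continuous function $\varphi:\mathbf H^n\to\mathbf R$. Its shallow networks are the finite sums
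$$x\mapsto\sum_i\alpha_i\,\rho\big(c_i\varphi(g_ix)+b_i\big),\qquad g_i\in G,\quad \alpha_i,c_i,b_i\in\mathbf R. \tag{1}$$
The three models above have this form. We call $\varphi$ *universal* if the functions $\psi\circ\varphi\circ g$, with $\psi\in C(\mathbf R)$ and $g\in G$, span a dense subspace of $C(K)$ for every compact $K$. For any continuous non-polynomial $\rho$, this is equivalent to density of the sums (1) (Leshno et al., 1993).

Our results are as follows.

- Every non-recurrent continuous model is universal (Theorem 1). This includes every unbounded function.
- Every smooth non-recurrent model satisfies a stability estimate. A nonconstant analytic model satisfies it if and only if it is not a *Dupin wave* (Theorem 2).
- For smooth models, stability implies the same linear $L^2$ rates on Sobolev classes as for Euclidean ReLU$^k$ networks (Theorem 3).
- For $n=2,3$, a nonconstant analytic model is universal if and only if it is not a Dupin wave (Theorem 4).

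Thus in dimensions two and three, an analytic model either attains these rates or is not universal at all. For $n\ge4$ we do not decide whether a Dupin wave can be universal.

## 2 RELATED WORK

**Universal approximation** Sonoda et al. (2022) extend Wang's theorem constructively to horospherical neurons on noncompact symmetric spaces. They note that their result does not cover geodesic neurons. Kratsios & Bilokopytov (2020) compose an injective feature map with a Euclidean network, and Ismailov (2026) gives conditions on abstract families of feature maps. In (1), each hidden unit sees a single feature, and we decide density from the geometry of that feature.

**Rates** For Euclidean ReLU$^k$ networks, the rate in Theorem 3 is due to Petrushev (1998). Liu et al. (2025) refine it and prove the Euclidean form of the representation (9). We pass from stability to rates through the sampling theorem of Dolbeault et al. (2023). This duality between sampling and feature selection follows an idea of Bach (2017).

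**Integral geometry** Reducing an invariant problem to a radial convolution equation is classical (Berenstein & Zalcman, 1980). Theorem 1 applies John's uniqueness principle for such equations (John, 1955; Volchkov & Volchkov, 2009). Stability of generalized Radon transforms is usually proved under the Bolker condition, which prevents singularities at different points from cancelling (Homan & Zhou, 2017). Our models need not satisfy it, and the main work is to determine when cancellation occurs.

**Waves** We use a wave trace in the style of Duistermaat & Guillemin (1975) and Zelditch (1992). Friedlander (1947) found Dupin cyclides as the fronts of simple progressive waves in $\mathbf R^3$.

## 3 HYPERBOLIC SPACES

This section collects the known facts that we use. Write $(u,h)=\int u\bar h\,dVol$, $\langle\lambda\rangle=(1+\lambda^2)^{1/2}$ and $n_0=(n-1)/2$. On $\mathbf R$, let $\hat v(\lambda)=\int v(r)e^{-i\lambda r}dr$, with inverse $\beta\mapsto\check\beta$. Haar measure is normalized by $\int_GF(go)\,dg=\int F\,dVol$, where $o$ is the origin.

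**Functions of the Laplacian** Put $D=(-\Delta-n_0^2)^{1/2}$. The Sobolev space $W^\sigma$ has norm $\|f\|_\sigma=\|\langle D\rangle^\sigma f\|_{L^2}$. If $\check\beta$ is an even distribution supported in $[-L,L]$, then
$$\beta(D)=\int\check\beta(r)\cos(rD)\,dr$$
acts on all distributions, commutes with $G$, and enlarges supports by at most $L$. By the Paley–Wiener theorem, smooth $\check\beta$ give exactly the operators whose kernels are smooth, depend only on $d(x,y)$, and vanish for $d(x,y)>L$ (Helgason, 2008).

**Plancherel formula** For $f\in C_c^\infty$ and $\lambda\in\mathbf R$, put
$$T_f(\lambda)=\int_{S^{n-1}}\Big|\int f(x)e^{(n-1-2i\lambda)\langle x,\omega\rangle_H}dVol(x)\Big|^2d\omega, \tag{2}$$
where $d\omega$ has mass one. Then $\|f\|_\sigma^2=\int_0^\infty T_f\langle\lambda\rangle^{2\sigma}p\,d\lambda$, with $p(\lambda)\asymp\lambda^2\langle\lambda\rangle^{n-3}$ (Helgason, 2008). For $f$ supported in a fixed ball, (2) gives $T_f\lesssim\|f\|_\sigma^2$ on $[0,1]$. Hence, for such $f$,
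$$\|f\|_\sigma^2\asymp\int_0^\infty T_f(\lambda)\langle\lambda\rangle^{2\sigma+n-1}d\lambda. \tag{3}$$

**Normal geodesics** For smooth $\varphi$, let $\Omega=\{\nabla\varphi\ne0\}$ and $\nu=\nabla\varphi/|\nabla\varphi|$. Put $P_r(x)=\gamma_x(r)=\exp_x(r\nu(x))$. Let $\kappa_1,\dots,\kappa_{n-1}$ be the principal curvatures of the level set at $x$, that is, the eigenvalues of $\nabla\nu$ on $\nu^\perp$.

The vector $dP_r(e)$ is the Jacobi field with initial value $e$ and initial derivative $\nabla_e\nu\perp\nu$. Therefore
$$\det dP_r=J_x(r):=\prod_i(\cosh r+\kappa_i\sinh r),\qquad \langle dP_r(e),\gamma_x'(r)\rangle=\langle e,\nu\rangle. \tag{4}$$
When $J_x(r)\neq0$, let $Q_x(r)=i^{\pm m}|J_x(r)|^{1/2}$. Here $m$ counts the zeros of $J_x$ between $0$ and $r$ with multiplicity, and $\pm$ is the sign of $r$.

**Theorem A** (Geometrical optics; Duistermaat, 1974; Maslov & Fedoriuk, 1981). *Let $a\in C_c^\infty(\Omega)$. For bounded $r$ and $\eta\to\infty$,*
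$$\cos(rD)(ae^{i\eta\varphi})=w_\eta(r)+w_\eta(-r),$$
*where the following hold up to $O(\eta^{-\infty})$ in $C^\infty$.*

1. *With semiclassical parameter $1/\eta$, and uniformly in $r$, the function $w_\eta(r)$ is microlocalized on $\{(\gamma_x(r),|\nabla\varphi(x)|\gamma_x'(r)):x\in\operatorname{supp}a\}$.*
2. *Suppose $J_{x_0}(z)\ne0$ and $a$ is supported near $x_0$. For $r$ near $z$, we have $w_\eta(r)=A(r,\cdot,\eta)e^{i\eta\Phi(r,\cdot)}$, where $\Phi(r,P_rx)=\varphi(x)$. The amplitude $A$ is a classical symbol of order $0$, with leading term $a(x)/(2Q_x(r))$ at $P_rx$.*

**Theorem B** (Dolbeault et al., 2023, Theorem 1). *There is an absolute constant $c\in\mathbf N$ with the following property. Consider the unit ball of a separable reproducing kernel Hilbert space on a measure space, whose kernel is integrable on the diagonal. Let $d_j$ be its Kolmogorov widths in $L^2$. Then the optimal worst-case $L^2$ error of linear recovery from $cm$ point values is at most $(m^{-1}\sum_{j\ge m}d_j^2)^{1/2}$.*

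## 4 NEURON MODELS AND THE WAVE EQUATION

### 4.1 Annihilators and the Laplacian

An *annihilator* of $\varphi$ is a nonzero real $f\in C_c^\infty$ orthogonal to every $\psi\circ\varphi\circ g$. If $\varphi$ is not universal, the Hahn–Banach theorem gives a nonzero compactly supported measure orthogonal to these functions. Averaging its translates against a smooth approximate identity on $G$ gives an annihilator. So $\varphi$ is universal if and only if it has no annihilator.

The following identity brings in the Laplacian. Write $f_g=f\circ g^{-1}$.

**Lemma 1.** *Let $f\in C_c^\infty$ be real and supported in a ball of diameter $L$. Then $\check T_f$ is smooth, even and supported in $[-L,L]$. For $u\in L^1_{\rm loc}$ and $h\in C_c^\infty$,*
$$(T_f(D)u,h)=\int_G(u,f_g)(f_g,h)\,dg. \tag{5}$$

### 4.2 Returns and Dupin waves

Let $\varphi$ be smooth and $x\in\Omega$. A number $z\in\mathbf R$ is a *return* of $x$ if
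$$\varphi(\gamma_x(z))=\varphi(x),\qquad \nabla\varphi(\gamma_x(z))=|\nabla\varphi(x)|\,\gamma_x'(z). \tag{6}$$
The set $Z(x)$ of returns is closed and contains $0$. It is discrete, because $(\varphi\circ\gamma_x)'>0$ at each return. We call $x$ *generic* if each of its returns is a return of all points in some neighborhood of $x$.

**Lemma 2.** *Generic points are dense in $\Omega$. If $x$ is generic and $z\in Z(x)$, then $J_x(z)\ne0$, the point $y=P_zx$ is generic, and*
$$Z(y)=Z(x)-z,\qquad J_y(r)=J_x(r+z)/J_x(z). \tag{7}$$

**Definition.** A nonconstant real-analytic $\varphi$ is a *Dupin wave* if both of the following hold.

- **(D1)** There is $\ell>0$ such that $\ell\mathbf Z\subset Z(x)$ for all $x\in\Omega$.
- **(D2)** At every $x\in\Omega$, each principal curvature other than $\pm1$ has even multiplicity.

Where the multiplicities are locally constant, (D2) and the Codazzi equation make each principal curvature constant along its curvature directions. This is the Dupin condition (Cecil & Ryan, 2015).

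## 5 REPRESENTATIONAL POWER

Call $\varphi$ *recurrent* if there is $L$ such that $\varphi(B)=\varphi(\mathbf H^n)$ for every closed ball $B$ of radius $L$. A recurrent function is bounded and attains its maximum and minimum.

**Theorem 1.** *Every continuous non-recurrent $\varphi$ is universal.*

For the quantitative results, fix an integer $k\ge0$ and put $s=(n+2k+1)/2$. Let $\rho_k(t)=t^k$ for $t>0$ and $\rho_k(t)=0$ otherwise. For $\theta=(g,t)\in G\times\mathbf R$, put
$$u_\theta(x)=\rho_k(\varphi(gx)-t),\qquad Rf(\theta)=\int u_\theta f\,dVol.$$
We call $\varphi$ *$k$-stable* if for every ball $B$ there are a compact set $\Theta\subset G\times\mathbf R$ and a constant $C$ such that
$$\|f\|_{-s}\le C\|Rf\|_{L^2(\Theta)}\qquad\text{for all }f\in C_c^\infty(B). \tag{8}$$
By duality, (8) says that on $B$ every $F\in W^s$ is an infinitely wide network:
$$F=\int_\Theta\alpha(\theta)u_\theta\,d\theta,\qquad \|\alpha\|_{L^2(\Theta)}\le C\|F\|_s. \tag{9}$$

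**Theorem 2.** *Let $n\ge2$ and $k\ge0$.*

*(a) Every smooth non-recurrent $\varphi$ is $k$-stable.*

*(b) A nonconstant real-analytic $\varphi$ is $k$-stable if and only if it is not a Dupin wave.*

**Theorem 3.** *Let $\varphi$ be smooth and $k$-stable. Then $\varphi$ is universal. Moreover, for every ball $B$ there is $C=C(\varphi,B,k)$ with the following property. For every $N\ge1$ there are $\theta_1,\dots,\theta_N$ such that, for all $0\le\sigma\le s$ and $F\in W^\sigma$,*
$$\min_{\alpha_1,\dots,\alpha_N}\Big\|F-\sum_{i=1}^N\alpha_iu_{\theta_i}\Big\|_{L^2(B)}\le CN^{-\sigma/n}\|F\|_\sigma .$$

The neurons do not depend on $F$. By the classical estimates for Kolmogorov widths of Sobolev balls, no $N$-dimensional linear space gives a better order.

**Theorem 4.** *Let $n\in\{2,3\}$ and let $\varphi$ be nonconstant and real-analytic. Then $\varphi$ fails to be universal if and only if it is a Dupin wave. For $n=2$, this happens if and only if $\varphi(x)=F(\langle x,\omega\rangle_H)$ for some $\omega\in S^1$ and some periodic $F$.*

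We sketch the proof of Theorem 2 here. Full proofs of all the results are in the appendix.

A wave launched from a level set at a generic point $x$ meets that level set again at each return. The measure
$$\mu_x=\sum_{z\in Z(x)}Q_x(z)\,\delta_z$$
records these echoes. The echo at time zero measures $\|f\|_{-s}$, so stability follows if the other echoes can be cancelled.

**Lemma 3.** *Let $\varphi$ be smooth. Suppose that, for every $L$, some finite sum $\sum_jc_j\,\delta_{r_j}*\mu_{x_j}$ equals $\delta_0$ on $[-L,L]$, where $c_j\in\mathbf C$, $r_j\in\mathbf R$ and the $x_j$ are generic. Then $\varphi$ is $k$-stable for every $k$.*

For non-recurrent $\varphi$, there are points with no echo on one side for a long time, and the required linear system is triangular. For analytic $\varphi$, the set $Z(x)$ is finite or periodic. In the periodic case, the echoes can be cancelled unless $\sqrt{J_x}$ is a finite sum of exponentials. That is condition (D2).

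## 6 EXAMPLES

**Existing models** The horocycle model, the Poisson model $e^{2\langle x,\omega\rangle_H}$, the function $f^1_{a,p}$, and every nonzero linear function of the hyperboloid coordinates are smooth and unbounded. Theorems 2(a) and 3 apply to all of them.

**Eigenfunctions** Every nonconstant real eigenfunction of $\Delta$ on $\mathbf H^2$ is universal and attains the rates of Theorem 3. Indeed, it is analytic. On functions of $-2\langle x,\omega\rangle_H$, the eigenvalue equation is $F''+F'=cF$ with $c$ real, which has no nonconstant periodic solution.

**Parity** Let $d$ be the signed distance to a geodesic hyperplane, and let $\varphi=\cos d$. Its regular level sets have one principal curvature $\pm\tanh d$, of multiplicity $n-1$. So $\varphi$ is $k$-stable exactly when $n$ is even. It is universal on $\mathbf H^2$ but not on $\mathbf H^3$.

**A non-umbilic Dupin wave** In the Poincaré ball $\mathbf H^5$, take a component of the cylinder $(x_1-2)^2+x_2^2+x_3^2=4$. Its hyperbolic principal curvatures are $\frac12(1-|x|^2)\kappa_E+x\cdot\nu_E$, where $\nu_E$ is the outward Euclidean normal and $\kappa_E\in\{0,\frac12\}$. Both are double and have absolute value at most $\frac12$.

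The normal exponential map is therefore a local diffeomorphism with complete pullback metric, hence a diffeomorphism. The cosine of the resulting signed distance is a Dupin wave.

## 7 CONCLUSION

Universality holds for every non-recurrent neuron model, and the optimal linear rates hold for every smooth non-recurrent one. These properties alone therefore cannot favor horocycle neurons over geodesic ones. Among nonconstant analytic models, Dupin waves are the only obstruction to stability.

Two questions remain open: whether a Dupin wave can be universal when $n\ge4$, and how to classify recurrent models that are not analytic. Our constants are not explicit, and the choice of neurons in Theorem 3 is not constructive.

## A APPENDIX

### A.1 Proof of Lemma 1

The kernel $\int_Gf_g(x)f_g(y)\,dg$ is smooth and $G$-invariant, so it depends only on $d(x,y)$. It vanishes for $d(x,y)>L$. By the Paley–Wiener theorem, it is the kernel of some $\beta(D)$, with $\check\beta$ smooth, even and supported in $[-L,L]$.

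Apply this operator to the spherical function $\phi_\lambda$ and evaluate at $o$. This gives
$$\beta(\lambda)=\iint f(x)f(y)\,\phi_\lambda(d(x,y)).$$
The addition formula is
$$\phi_\lambda(d(x,y))=\int_{S^{n-1}} e^{(n-1-2i\lambda)\langle x,\omega\rangle_H}\,e^{(n-1+2i\lambda)\langle y,\omega\rangle_H}\,d\omega .$$
It shows that $\beta=T_f$. ∎

### A.2 Proof of Theorem 1

Let $f$ be an annihilator supported in a ball of diameter $L$, and put $T=T_f\not\equiv0$. Suppose that $\varphi(B)\neq\varphi(\mathbf H^n)$ for a closed ball $B$ with center $y$ and radius $L+1$. Choose a continuous $\psi\ge0$ such that $u=\psi\circ\varphi$ vanishes on $B$ but not everywhere. By (5), $T(D)u=0$.

Define an even distribution $v$ on $\mathbf R$ by $v(\check\beta)=\beta(D)u(y)$ for even test functions $\check\beta$. Then $\check T*v=0$, and $v=0$ on $(-L-1,L+1)$.

Split $v=v_-+v_+$ into its parts on the two half-lines. The functions $\check T*v_\pm$ have disjoint supports, so both vanish. By Titchmarsh's convolution theorem, $v_\pm=0$. Thus $u$ integrates to zero against every test function that is radial about $y$. Since $u\ge0$, it vanishes identically, a contradiction. ∎

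### A.3 Proof of Lemma 2

Let $z_0\in Z(x_0)$. By the implicit function theorem, in a box $U\times I$ around $(x_0,z_0)$ the solutions of $\varphi(\gamma_x(z))=\varphi(x)$ form a smooth graph $z=\zeta(x)$. The set $E=\{x\in U:\zeta(x)\in Z(x)\}$ is closed in $U$.

Differentiate the equation at a point of $E$. By (4) and (6),
$$|\nabla\varphi|\big(\langle e,\nu\rangle+d\zeta(e)\big)=|\nabla\varphi|\langle e,\nu\rangle .$$
So $\zeta$ is locally constant on the interior of $E$.

Countably many boxes cover all pairs $(x,z)$ with $z\in Z(x)$. A point that avoids the relative boundaries of the corresponding sets $E$ is generic. These boundaries are nowhere dense, so generic points are dense by Baire's theorem.

Now let $x$ be generic and $z\in Z(x)$. Near $x$, (6) gives $P_r\circ P_z=P_{r+z}$. Taking $r=-z$ shows that $P_z$ is a local diffeomorphism. The remaining claims follow from (6) and the chain rule. ∎

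### A.4 A wave trace

Put $q=2k+2$.

**Lemma 4.** *Let $x_0$ be generic and let $\chi\in C_c^\infty(\mathbf R)$ be even. There are a neighborhood $U$ of $x_0$ and a bounded open interval $I\ni\varphi(x_0)$ with the following property. Let $a\in C_c^\infty(U)$ and $a'\in C^\infty$ be real, with $\operatorname{supp}a'\subset\varphi^{-1}(I)$. Put*
$$v(r)=\int_1^\infty\big(\cos(rD)(a'e^{i\eta\varphi}),\,ae^{i\eta\varphi}\big)\,\eta^{-q}d\eta .$$
*Then, as $\lambda\to+\infty$,*
$$\widehat{\chi v}(\lambda)=\pi\lambda^{-q}\sum_{z\in Z(x_0)}\chi(z)\,C_z\,e^{-i\lambda z}+O(\lambda^{-q-1}),$$
*where $C_z=\int a(x)\,a'(P_zx)\,Q_x(z)\,|\nabla\varphi(x)|^{q-1}dVol(x)$.*

*Proof.* Move $\cos(rD)$ to the second factor. By Theorem A, $v(r)=V(r)+V(-r)$, where
$$V(r)=\int_1^\infty\big(a'e^{i\eta\varphi},w_\eta(r)\big)\,\eta^{-q}d\eta .$$
Let $Z_0=Z(x_0)\cap\operatorname{supp}\chi$, a finite set.

*Near a return.* Let $z\in Z_0$. By genericity, $\Phi(z,\cdot)=\varphi$ near $P_zx_0$. Differentiating $\Phi(r,P_rx)=\varphi(x)$ gives $\partial_r\Phi(z,\cdot)=-|\nabla\varphi|$. Hence
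$$\varphi-\Phi(r,\cdot)=(r-z)E(r,\cdot),\qquad E(z,\cdot)=|\nabla\varphi|,$$
with $E$ smooth. Choose $\delta$ and $U$ so small that, for $|r-z|<2\delta$, Theorem A(2) applies and $E>0$ on $P_r(\overline U)$.

Substitute $\lambda=\eta E$ and integrate in space. Up to a smooth function,
$$V(r)=\int e^{i\lambda(r-z)}b(r,\lambda)\,d\lambda,$$
where $b$ is a classical symbol of order $-q$ that vanishes for $\lambda\le0$. The change of variables $y=P_zx$ has absolute Jacobian $|Q_x(z)|^2$. It gives
$$b(z,\lambda)=\tfrac12C_z\lambda^{-q}+O(\lambda^{-q-1}).$$

*Away from the returns.* Consider $r\in\operatorname{supp}\chi$ with $\operatorname{dist}(r,Z_0)\ge\delta$. By compactness, we can shrink $U$ and $I$ so that no such $r$ and no $x\in\overline U$ satisfy both
$$\varphi(\gamma_x(r))\in\overline I,\qquad\nabla\varphi(\gamma_x(r))=|\nabla\varphi(x)|\gamma_x'(r).$$
Then $a'e^{i\eta\varphi}$ and $w_\eta(r)$ are microlocalized on disjoint sets. Their pairing is $O(\eta^{-\infty})$ with all $r$-derivatives, so $V$ is smooth there.

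Thus $\widehat{\chi V}$ has the stated expansion at $+\infty$ and decays rapidly at $-\infty$. Since $\widehat{\chi v}(\lambda)=\widehat{\chi V}(\lambda)+\widehat{\chi V}(-\lambda)$, the lemma follows. ∎

### A.5 Proof of Lemma 3

Fix a ball $B$ of diameter $L$, and take $c_j,r_j,x_j$ from the hypothesis. It suffices to treat real $f\in C_c^\infty(B)$. Write $T=T_f\ge0$. No constant below depends on $f$. By (3),
$$\int_0^\infty T\langle\lambda\rangle^{-q}\,d\lambda\asymp\|f\|_{-s}^2,\qquad\int_0^\infty T\langle\lambda\rangle^{-q-1}\,d\lambda\asymp\|f\|^2_{-s-1/2}. \tag{10}$$

**Step 1: test waves.** The inverse Fourier transform of $c_je^{-ir_j|\lambda|}$ is singular only at $\pm r_j$. Outside a neighborhood of these points, it and all its derivatives are integrable. Multiply it by an even cutoff equal to $1$ near $\pm r_j$. We obtain a bounded even function $\beta_j$, with $\check\beta_j$ supported in a common interval $[-L',L']$, and
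$$\beta_j(\lambda)=c_je^{-ir_j\lambda}+O(\lambda^{-\infty})\qquad(\lambda\to+\infty).$$

Take an even cutoff $\chi$ equal to $1$ on $[-L-L',L+L']$. Let $U_j,I_j$ be given by Lemma 4 at $x_j$. Choose a real $\psi_j\in C_c^\infty(I_j)$ equal to $1$ near $\varphi(x_j)$. Choose $a_j\ge0$ supported near $x_j$, with $\int a_j|\nabla\varphi|^{q-1}=1$. Put
$$u_{j,\eta}=\psi_j(\varphi)e^{i\eta\varphi},\qquad h_{j,\eta}=a_je^{i\eta\varphi}.$$
Let $v_j$ and $C_{j,z}$ be the corresponding quantities in Lemma 4.

As $\operatorname{supp}a_j$ shrinks, $C_{j,z}\to Q_{x_j}(z)$. We may therefore arrange that
$$\sum_jc_j\,\delta_{r_j}*\sum_z\chi(z)C_{j,z}\delta_z=\delta_0+\mu'+\mu'',$$
where $\mu'$ has total variation at most $\frac12$, and $\mu''$ has finite support outside $[-L,L]$.

**Step 2: lower bound.** Define
$$\mathcal I_j=\int_1^\infty\big((T\beta_j)(D)u_{j,\eta},h_{j,\eta}\big)\eta^{-q}d\eta=\int(\check T*\check\beta_j)\,\chi v_j\,dr=\frac1\pi\int_0^\infty T\beta_j\,\widehat{\chi v_j}\,d\lambda .$$
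By Lemma 4 and (10),
$$\sum_j\mathcal I_j=\int_0^\infty T\langle\lambda\rangle^{-q}\big(1+\widehat{\mu'}+\widehat{\mu''}\big)d\lambda+O(\|f\|^2_{-s-1/2}).$$

An atom of $\mu''$ at $z$ contributes a multiple of $\int\check T(r)K(r+z)\,dr$, where $K(r)=\int_0^\infty\langle\lambda\rangle^{-q}e^{-i\lambda r}d\lambda$. The function $K$ is smooth away from $0$, and $|z|>L$. So $K(\cdot+z)$ may be replaced by a fixed test function. The contribution is then the integral of $T$ against a Schwartz function, which is $O(\|f\|^2_{-s-1/2})$.

Since $T\ge0$ and $|\widehat{\mu'}|\le\frac12$, we obtain
$$\|f\|_{-s}^2\lesssim\sum_j|\mathcal I_j|+\|f\|_{-s-1/2}^2. \tag{11}$$

**Step 3: upper bound.** Apply (5) with $u=u_{j,\eta}$ and $h=\bar\beta_j(D)h_{j,\eta}$. These functions $h$ are supported in a fixed compact set, so only $g$ in a fixed compact set $G_0$ contribute. By Cauchy–Schwarz and (5) again,
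$$|\mathcal I_j|^2\le\Big(\int_{G_0}\int_1^\infty|(u_{j,\eta},f_g)|^2\eta^{-q}d\eta\,dg\Big)\Big(\int_1^\infty\big((T|\beta_j|^2)(D)h_{j,\eta},h_{j,\eta}\big)\eta^{-q}d\eta\Big).$$

In the second factor, bound $|\beta_j|$ by a constant using the spectral theorem. Lemma 4 with $a'=a=a_j$, together with (10), then bounds this factor by $C\|f\|_{-s}^2$.

For the first factor, the image of $f\,dVol$ under $\varphi\circ g$ is $\frac1{k!}(-\partial_t)^{k+1}Rf(g,\cdot)$. Thus $(u_{j,\eta},f_g)$ is the Fourier transform at $-\eta$ of $\psi_j$ times this distribution. Since $q=2(k+1)$, Plancherel's theorem on $\mathbf R$ bounds the first factor by $C\|Rf\|^2_{L^2(G_0\times I_j)}$.

Together with (11), this gives a compact $\Theta$ such that
$$\|f\|_{-s}\lesssim\|Rf\|_{L^2(\Theta)}+\|f\|_{-s-1/2},\qquad f\in C_c^\infty(B). \tag{12}$$

**Step 4: there is no annihilator.** Let $\mathcal N$ consist of zero and the annihilators supported in a given closed ball. Its elements satisfy $Rf=0$. By (12) on a larger ball and Rellich's theorem, $\mathcal N$ is finite dimensional.

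Differentiating in $g$ shows that Killing fields preserve $\mathcal N$. So does $\Delta$, which is a signed sum of squares of Killing fields. If $\mathcal N\ne0$, then $\Delta$ has a compactly supported eigenfunction. This is impossible, because eigenfunctions are analytic.

**Step 5: removing the error term.** Suppose (8) fails on $B$ for every $\Theta$ and $C$. Then there are real $f_m\in C_c^\infty(B)$ with $\|f_m\|_{-s}=1$ and $Rf_m\to0$ in $L^2_{\rm loc}$. A subsequence converges in $W^{-s-1/2}$ to a compactly supported distribution $f$. By (12), $f\neq0$.

For $\psi\in C_c^\infty(\mathbf R)$,
$$(\psi\circ\varphi\circ g,f_m)=\frac1{k!}\int\psi^{(k+1)}(t)\,Rf_m(g,t)\,dt .$$
The right side tends to zero in $L^2_{\rm loc}(G)$. The left side converges locally uniformly to $(\psi\circ\varphi\circ g,f)$, which therefore vanishes. Smoothing $f$ over $G$ gives an annihilator, contradicting Step 4. ∎

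### A.6 Proof of Theorem 2: stability

We verify the hypothesis of Lemma 3 for a given $L$.

**One-sided returns.** Suppose that a generic $x$ has no return in $[-2L,0)$. Write $\mu_x=\mu_-+\delta_0+\mu_+$ according to the sign of the return. Let $e$ be the restriction of $\sum_{m\ge0}(-\mu_+)^{*m}$ to $[0,L]$. It has finite support.

Then $e*(\delta_0+\mu_+)=\delta_0$ on $(-\infty,L]$, and $e*\mu_-$ vanishes on $[-L,\infty)$. Hence $e*\mu_x=\delta_0$ on $[-L,L]$. The case of no return in $(0,2L]$ is symmetric.

**Part (a).** Choose a closed ball $B$ of radius $2L$ with $\varphi(B)\ne\varphi(\mathbf H^n)$. The difference of these intervals has nonempty interior. By Sard's theorem, it contains a regular value $t$.

Let $x$ be a point of $\{\varphi=t\}$ nearest to the center of $B$. The segment from $x$ to the center lies on $\gamma_x$, has length greater than $2L$, and meets $\{\varphi=t\}$ only at $x$. So $Z(x)$ misses $[-2L,0)$ or $(0,2L]$.

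This property persists near $x$. Indeed, (6) is a closed condition, and monotonicity of $\varphi$ along the normal geodesics excludes small nonzero returns uniformly. Lemma 2 gives a generic point with the same property, and the one-sided case applies.

**Part (b): the structure of returns.** Let $\varphi$ be analytic and nonconstant. Let $x$ be generic and $x'\in\Omega$. We claim that $\varepsilon Z(x)\subset Z(x')$ for some sign $\varepsilon$, with equality if $x'$ is generic.

Let $c$ be the geodesic with $c(0)=x$ and $c(1)=x'$. Factoring out the zeros of an analytic vector function of one variable, write
$$\nabla\varphi(c(\tau))=\alpha(\tau)E(\tau),$$
where $E$ is an analytic unit field, $\alpha$ is analytic, and $\alpha(0)>0$. Put $\Gamma(\tau,z)=\exp_{c(\tau)}(zE(\tau))$. For $z\in Z(x)$, genericity gives
$$\varphi(\Gamma(\tau,z))=\varphi(c(\tau)),\qquad\nabla\varphi(\Gamma(\tau,z))=\alpha(\tau)\,\partial_z\Gamma(\tau,z)$$
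for small $\tau$. By analyticity, these identities hold at $\tau=1$. This proves the inclusion with $\varepsilon=\operatorname{sign}\alpha(1)$. If $x'$ is generic, reversing $c$ gives the opposite inclusion with the same sign.

Put $Z=Z(x)$. By the claim and (7), $Z-z\in\{Z,-Z\}$ for every $z\in Z$.

If $Z$ is finite, then $P_{\min Z}x$ is generic and has no negative return, so the one-sided case applies. If $Z$ is infinite, two of its translates coincide, so $Z+\ell=Z$ for some $\ell>0$. The claim then gives (D1), and shows that $Z(x')$ has period $\ell$ for every generic $x'$.

**Part (b): the periodic case.** Suppose now that $Z$ is periodic and $\varphi$ is not a Dupin wave. Then (D2) fails at some point. It also fails nearby, since a cluster of eigenvalues of odd total multiplicity contains an eigenvalue of odd multiplicity. So we may assume that it fails at the generic point $x$.

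By (4), $J_x(r)=e^{2br}S(e^{-2r})$ for a real $b$ and a polynomial $S$ with $S(0)\ne0$. The roots of $S$ are the numbers $(\kappa+1)/(\kappa-1)$ for $\kappa\neq\pm1$, with the same multiplicities as the curvatures. One root has odd multiplicity, so $\pm S$ is not the square of a polynomial. Therefore, for large $r$,
$$|J_x(r)|^{1/2}=e^{br}\sum_{m\ge0}a_me^{-2mr},\qquad\text{with infinitely many }a_m\ne0 .$$

Let $Y=Z\cap[-L,L]$ and $x_j=P_{j\ell}x$. Choose $j_0$ so large that $J_x$ has no zero on $[j_0\ell-L,\infty)$. By (7), for $j\ge j_0$ the restriction of $\mu_{x_j}$ to $[-L,L]$ is a nonzero multiple of
$$\sum_{z\in Y}|J_x(j\ell+z)|^{1/2}\delta_z .$$
We show that these measures span all measures on $Y$, and in particular $\delta_0$.

Otherwise there is a nonzero vector $(e_z)_{z\in Y}$ such that, for all large $j$,
$$0=\sum_{z\in Y}e_z|J_x(j\ell+z)|^{1/2}=e^{bj\ell}\sum_{m\ge0}a_m\Big(\sum_{z\in Y}e_ze^{(b-2m)z}\Big)e^{-2mj\ell}.$$
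The last sum is a power series that vanishes at the points $e^{-2j\ell}\to0$, so all its coefficients vanish. For large $m$, the inner sum is nonzero, because the smallest $z$ with $e_z\ne0$ dominates. Thus $a_m=0$ for all large $m$, a contradiction. ∎

### A.7 Proof of Theorem 2: Dupin waves are not stable

Let $\varphi$ be a Dupin wave. By (D2), $Q_x$ is the analytic square root of $J_x$ with $Q_x(0)=1$. It is a linear combination of the functions $e^{mr/2}$ with $m\in\mathbf Z$ and $|m|\le n-1$. Put
$$M(\lambda)=\prod_{m=0}^{n-1}\big(\cos\ell\lambda-\cosh(m\ell/2)\big),\qquad u_t=\rho_k(\varphi-t).$$

**A gain of smoothness.** We claim that $M(D)u_t\in W^{k+1}_{\rm loc}$ for every regular value $t$.

Fix a closed ball $K$. Choose a real cutoff $\psi$ equal to $1$ near $t$, such that $\operatorname{supp}(\psi\circ\varphi)$ contains no critical point within distance $n\ell+1$ of $K$.

For $z\in\ell\mathbf Z$, the map $P_z$ is a diffeomorphism of $\Omega$ that preserves $\varphi$, and $1/Q_x(z)=Q_{P_zx}(-z)$. Apply Theorem A with a partition of unity. For such $z$ with $|z|\le n\ell$, the function $\cos(zD)(\psi(\varphi)e^{i\eta\varphi})$ equals, on $K$, the product of $e^{i\eta\varphi}$ and a classical symbol with leading term
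$$\tfrac12\psi(\varphi(y))\big(Q_y(z)+Q_y(-z)\big).$$

The operator $M(D)$ is a linear combination of these $\cos(zD)$. In this combination, the term $e^{mr/2}$ of $Q_y$ contributes a multiple of $M(im/2)=0$. So $M(D)$ produces a symbol of order $-1$. Conjugation gives the same conclusion for negative $\eta$.

Up to a smooth function, $u_t$ is a superposition of the waves $\psi(\varphi)e^{i\eta(\varphi-t)}$ with a symbol of order $-k-1$. Hence $M(D)u_t$ is a superposition of the waves $e^{i\eta(\varphi-t)}$ with a symbol of order $-k-2$. Using $\varphi$ as a local coordinate proves the claim.

**Test functions.** Choose a real even $\beta\ne0$ that vanishes to order at least $k+1$ at $0$, with $\check\beta\in C_c^\infty(-1,1)$. For $\Lambda\ge1$, let
$$f_\Lambda=M(D)\beta(D/\Lambda)\delta_o .$$
These smooth functions are supported in a fixed ball, and $T_{f_\Lambda}(\lambda)=M(\lambda)^2\beta(\lambda/\Lambda)^2$. By (3) and the periodicity of $M$, we have $\|f_\Lambda\|_{-s}^2\gtrsim\Lambda^{-2k-1}$ for large $\Lambda$.

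Also $Rf_\Lambda(g,t)=(\beta(D/\Lambda)M(D)u_t)(go)$. So, for every compact $\Theta$, there are a ball $K$ and a bounded interval $I$ such that
$$\Lambda^{2k+1}\|Rf_\Lambda\|^2_{L^2(\Theta)}\le\int_I\Lambda^{2k+1}\|\beta(D/\Lambda)M(D)u_t\|^2_{L^2(K)}\,dt. \tag{13}$$
For $j=k,k+1$, the operator $\beta(D/\Lambda):W^j\to L^2$ has norm $O(\Lambda^{-j})$. By the claim and Sard's theorem, the integrand in (13) tends to zero for almost every $t$.

To dominate the integrand, replace $u_t$ by $\chi u_t$, where $\chi$ is a fixed large cutoff. Let $\mathcal A(t)$ be the area of $\{\varphi=t\}\cap\operatorname{supp}\chi$. It is integrable by the coarea formula.

Every $k$-th coordinate derivative $v$ of $\chi u_t$ is uniformly bounded and has total variation $O(1+\mathcal A(t))$. Thus
$$\|v(\cdot+h)-v\|_{L^2}^2\lesssim|h|(1+\mathcal A(t)).$$
This bounds the squared norm of $\chi u_t$ in the Besov space $(W^k,W^{k+1})_{1/2,\infty}$ by $C(1+\mathcal A(t))$. Since $M$ is bounded, interpolation gives the same bound for the integrand.

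By dominated convergence, (13) tends to zero. Hence (8) fails for every $\Theta$. ∎

### A.8 Proof of Theorem 3

An annihilator would satisfy $Rf=0$, which (8) forbids. So $\varphi$ is universal.

By density, (8) holds for all $f\in L^2(B)$. Enlarge $\Theta$ to a relatively compact open product set. The space $R(L^2(B))$, with its quotient norm, is a separable reproducing kernel Hilbert space on $\Theta$. Its kernel $(u_\theta,u_{\theta'})_{L^2(B)}$ is bounded.

The widths $d_j$ are the singular values of $R$. So, for any orthogonal projection $\Pi$ on $L^2(B)$ of rank at most $m$,
$$\sum_{j\ge m}d_j^2\le\int_\Theta\|u_\theta-\Pi u_\theta\|_{L^2(B)}^2\,d\theta .$$

Take the projection onto piecewise polynomials of degree at most $k$, on coordinate cubes of side $\delta\asymp m^{-1/n}$. Fix $g$ and a cube $E$.

- If $t\notin\varphi(gE)$, Taylor's theorem approximates $u_\theta$ on $E$ with error $O(\delta^{k+1})$.
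- The remaining $t$ form an interval of length $O(\delta)$. For them, $u_\theta=O(\delta^k)$ on $E$.

Therefore $\sum_{j\ge m}d_j^2\lesssim m^{-(2k+1)/n}$. Theorem B gives nodes $\theta_1,\dots,\theta_N$ with recovery error $O(N^{-s/n})$.

Let $f$ be the residual of $F$ after orthogonal projection in $L^2(B)$ onto the span of the $u_{\theta_i}$. Extend $f$ by zero. Since $Rf$ vanishes at the nodes,
$$\|f\|_{-s}\lesssim\|Rf\|_{L^2(\Theta)}\lesssim N^{-s/n}\|f\|_0 .$$
Interpolation gives $\|f\|_{-\sigma}\lesssim N^{-\sigma/n}\|f\|_0$. Finally,
$$\|f\|_0^2=(F,f)\le\|F\|_\sigma\|f\|_{-\sigma}\lesssim N^{-\sigma/n}\|F\|_\sigma\|f\|_0 .\qquad∎$$

### A.9 Proof of Theorem 4

By Theorems 2 and 3, a nonconstant analytic model that is not a Dupin wave is universal. Now let $\varphi$ be a Dupin wave, let $t$ be a regular value, and put $\Sigma=\{\varphi=t\}$.

**The components of $\Sigma$.** For $n=2$, (D2) says that $\Sigma$ has curvature $\pm1$. Its components are horocycles.

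For $n=3$, the two principal curvatures are either equal or are $1$ and $-1$. The second case defines an open subset of $\Sigma$. On this subset, the Codazzi equation makes the principal frame parallel, so the surface is flat. The Gauss equation instead gives curvature $-2$, so the subset is empty. Each component is therefore totally umbilic. It is a horosphere, a surface at constant signed distance from a plane, or a sphere.

In all cases, a component is a level set of a function $d$ from the following table.

| $d$ | Dimension | Weight $w(r)$ |
|---|---|---|
| $-2\langle\cdot,\omega\rangle_H$ | $2$ or $3$ | $e^{n_0r}$ |
| signed distance to a plane | $3$ | $\cosh r$ |
| distance to a point | $3$ | $\sinh r$ |

In each row, $(\Delta+n_0^2)U(d)=(wU)''(d)/w(d)$, where $U$ is taken even in the last row. By d'Alembert's formula,
$$\cos(\ell D)\,U(d)=\frac{(wU)(d+\ell)+(wU)(d-\ell)}{2w(d)}. \tag{14}$$
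This extends to locally bounded $U$ by approximation. Put
$$A=\big(\cos\ell D-\cosh n_0\ell\big)^2.$$
Each $w$ is a combination of $e^{\pm n_0r}$. So (14) gives $A\,U(d)=0$ whenever $U$ is the sum of an $\ell$-periodic function and a linear function, and is even in the last row.

**An annihilator.** By (D1), $P_\ell$ permutes the components of $\Sigma$. Every orbit has a member within distance $\ell$ of $o$. Only finitely many components meet that closed ball, so there are finitely many orbits.

For each orbit, we construct a step function that jumps by $1$ across each member in the direction of $\nabla\varphi$, and has no other jumps.

- In the first two rows, the orbit is $\{d\in c+\ell\mathbf Z\}$, and all members have the same orientation. Take $\pm\lfloor(d-c)/\ell\rfloor$.
- In the last row, the orbit consists of concentric spheres of radii $|c+j\ell|$. The gradient points outward exactly when $c+j\ell>0$. Take $\lfloor(d-c)/\ell\rfloor+\lfloor(-d-c)/\ell\rfloor$, which is even and periodic in $d$.

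The indicator of $\{\varphi>t\}$ differs almost everywhere from the sum of these functions by a constant. Hence $A$ annihilates it.

This holds for almost every $t$. Integrating against $\psi'(t)$ gives $A(\psi\circ\varphi)=0$ for $\psi\in C_c^\infty(\mathbf R)$. By approximation, the same holds for every continuous $\psi$.

The operator $A$ is symmetric and commutes with $G$. It is invertible on $L^2$, because $\cosh n_0\ell>1$. So $Af_0$ is an annihilator for every nonzero real $f_0\in C_c^\infty$, and $\varphi$ is not universal.

**The plane.** Let $n=2$. Some regular level set contains a family of horocycles $\{d\in c+\ell\mathbf Z\}$, where $d=-2\langle\cdot,\omega\rangle_H$. The function $d$ is unbounded on any horocycle based at another point, so such a horocycle meets this family. Distinct components of level sets are disjoint. Therefore all components of all regular level sets are based at $\omega$.

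These components are dense in $\Omega$ by Sard's theorem. Hence $\nabla\varphi$ is everywhere a multiple of $\nabla d$, and $\varphi$ is an analytic function of $d$. By (D1), this function is periodic.

Conversely, a nonconstant analytic periodic function of $d$ satisfies (D1) and (D2). ∎
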